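# From detection to identification of short segments in independent data with arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Summary.** In the Gaussian and local median theories of short segments, detecting a segment and locating it have the same threshold. We ask whether this needs any assumption on the noise. Observations are independent, with one arbitrary distribution in the segment and another outside it. Suppose that some test on $n$ observations detects a single short segment of length $\ell$ or more with error probabilities at most $\delta\geqslant e^{-\ell}$. Using that test as a black box, we identify a short segment of length at least $(1+\varepsilon)\ell$ among $(1+\varepsilon)n$ observations, with end point error of order $\ell/\log(1/\delta)$ for each fixed $\varepsilon$. This order cannot be improved in general, and neither factor $1+\varepsilon$ can be dropped. In particular, there is a family of symmetric noise densities for which a shifted segment can be detected but cannot be located from the same data. Given a control sample, the construction also handles several well-separated segments, each of which would be detectable alone.

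*Keywords*: Black box reduction; Detection boundary; Segment identification; Shapley value; Subsampling

## 1. Introduction

A copy number variant appears in sequencing data as a short run of unusual read depths, against a background whose distribution is hard to model. One wants to know whether such a run exists, and then where it lies. Jeng *et al.* (2010) found that, for Gaussian noise, the second task needs no more signal than the first. Cai *et al.* (2012) treated an unknown symmetric noise density $h$ by taking local medians. For the transformed data they again obtained a single threshold for both tasks, $\mu\sqrt{|I|}=\sqrt{2\log(n)}/\{2h(0)\}$, where $\mu$ is the shift on the segment $I$.

In both papers the two thresholds are calculated separately, by Gaussian arguments, and turn out to agree. Since the noise is meant to be unspecified, it is natural to ask whether they had to agree. If a segment can be detected by any means, in any noise, can it also be identified?

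We consider independent observations $Y_1,\ldots,Y_N$ in an arbitrary measurable space, with

$$Y_i\sim G_j\quad\text{if } i\in I_j,\ 1\leqslant j\leqslant q,\qquad Y_i\sim F\quad\text{otherwise}. \tag{1}$$

The disjoint intervals $I_j$, their number $q$ and all the distributions are unknown. In the shift model, $G_j$ is a translate of $F$. Write $Pf=\int f\,\mathrm dP$.

A *detector* is a measurable function $\psi$ of $n$ observations with values in $[0,1]$. It *detects $(F,G)$ at length $\ell$ with error $\delta$* if $F^n\psi\leqslant\delta$ and if $E(1-\psi)\leqslant\delta$ whenever its input has exactly one segment, of length $\ell$ and distribution $G$, in any position. Nothing is assumed about other inputs. As in Cai *et al.* (2012), identification is judged by

$$D(\hat I,I)=1-|\hat I\cap I|/\sqrt{|\hat I||I|}.$$

Sharp results are available in particular models. Verzelen *et al.* (2023) obtained optimal detection and localization rates for mean changes in sub-Gaussian noise. Arias-Castro *et al.* (2018) showed that a permutation scan attains the detection boundary in natural exponential families.

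There are also general ways to pass from tests to locations. Canonne *et al.* (2019) applied a test to consecutive blocks and located a change to within a multiple of the test's sample size. Pilliat *et al.* (2023) aggregated local tests whose familywise error is already controlled, and located each change at the scale where a test succeeds. At the detection threshold that scale is the length of the segment, so these guarantees do not give $D\to0$. Saha and Ramdas (2025) built confidence sets around an arbitrary sequential detector, using separately supplied likelihood ratios or e-processes to make the sets narrow.

Two difficulties arise when $\psi$ is all that we have. First, testing each of $n/\ell$ windows at level $\delta$ can give $\delta n/\ell$ false positive results. Second, $\psi$ may be blind to every stretch shorter than $\ell$, whereas the end points must be found to within $o(\ell)$.

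We resolve both by subsampling, at the cost of a factor $1+\varepsilon$ in the two lengths. Averaging $\psi$ over backgrounds gives a window test whose level is, in effect, of order $\delta\ell/n$. Thinning the input of that test twice gives a score for single observations. This score takes the place of the local median transformation, and its partial sums locate the end points to order $\ell/\log(1/\delta)$. Since $\varepsilon$ is arbitrary, the sharp constant in a detection threshold is preserved. We know of no earlier reduction with this property.

Section 2 constructs the transformation and Section 3 gives the identification results. Section 4 shows that the precision is optimal and that both enlargements are needed. Section 5 is a discussion, and Appendix A contains the proofs.

## 2. Data transformation by a detector

Fix $0<\varepsilon\leqslant1$ and put $\Lambda=\log(1/\delta)$. Positive constants $c$ and $C$, with or without subscripts, depend only on $\varepsilon$. We take $\Lambda$ to exceed such a constant, since our upper bounds are otherwise trivial. In this section $\ell$ is fixed, with $\Lambda\leqslant\ell\leqslant n$, and an independent control sample from $F$ is available. Section 3.2 removes the control sample.

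### 2.1. From a global detector to a window test

Divide the $n$ arguments of $\psi$ into $T=\lfloor n/\ell\rfloor$ consecutive slots of length $\ell$ and a remainder. Fill the remainder with control observations, and form $T'=\lceil(1+\varepsilon)T\rceil$ blocks of length $\ell$ from further control observations.

For a string $x$ of length $\ell$, let $A(x)$ be the average of $\psi$ over all ways of placing $x$ in one slot and distinct control blocks in the others. The window test is

$$g(x)=\mathbf 1\{A(x)\geqslant 1/2\}. \tag{2}$$

Its error probabilities $\alpha=F^\ell g$ and $\beta=G^\ell(1-g)$ are functions of the control sample.

**Lemma 1.** If $F^n\psi\leqslant\delta$, then $E(\alpha)\leqslant2\delta$, and there is an event $\Omega$, determined by the control sample, such that

$$P(\Omega^c)\leqslant4\delta,\qquad E(\alpha\mathbf 1_\Omega)\leqslant\frac{32\,\delta\ell}{\varepsilon n}.$$

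If $\psi$ detects $(F,G)$ at length $\ell$ with error $\delta$, then also $E(\beta)\leqslant2\delta$.

Thus every detector already contains a Bonferroni correction, which the spare blocks let us extract. The proof uses the decomposition of Hoeffding (1948). It parallels the bound on the total noise-stable influence of a Boolean function (O'Donnell, 2014).

### 2.2. From a window test to a score

Set

$$k=\lfloor\varepsilon\ell/3\rfloor,\quad m=\ell+k,\quad \rho=1-\varepsilon/24,\quad \kappa=\varepsilon/100,\quad \eta=\delta^\kappa .$$

Then $k\geqslant\varepsilon\ell/4$ and $m\leqslant4\ell/3$.

For a finite multiset $x$, let $\bar g(x)$ be the average of $g$ over ordered $\ell$-tuples drawn from $x$ without replacement, with $\bar g(x)=0$ if $|x|<\ell$. Let $x^\rho$ retain each element of $x$ independently with probability $\rho$. With $E_\rho$ denoting expectation over this thinning, define

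$$U(x)=1-E_\rho\,\bar g(x^\rho),\qquad H(x)=\frac1{\eta+U(x)},\qquad V(x)=\log E_\rho\,H(x^\rho).$$

We regard $V(x)$ as the evidence that $x$ comes from a segment. The contribution of one more observation $y$ is

$$\Delta(y\mid x)=V(x\cup y)-V(x).$$

The inner thinning limits how far one observation can raise the evidence, and the outer thinning limits how far one can lower it.

**Lemma 2.** Let $B=\log(24/\varepsilon)$. For every $g$, $x$ and $y$,

$$|\Delta(y\mid x)|\leqslant B,\qquad \sum_{i=1}^{|x|}\Delta(x_i\mid x\setminus x_i)^2\leqslant C\Lambda .$$

Soloff *et al.* (2024) showed that subsampling stabilizes any bounded algorithm. We need stability on a logarithmic scale, and obtain it from the entropy argument of Impagliazzo *et al.* (2014).

Given samples $X_1,\ldots,X_m$ and $Z_1,\ldots,Z_m$, define the score

$$u(y)=\frac1m\sum_{i=1}^m\operatorname{ave}\,\Delta(y\mid X_1,\ldots,X_{i-1},Z_{i+1},\ldots,Z_m), \tag{3}$$

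where the average is over all orderings of both samples. This is a version of the value of Shapley (1953), evaluated at a new observation. It always satisfies $|u|\leqslant B$.

**Lemma 3.** Let $g$ be fixed, with $F^\ell g\leqslant\sqrt\delta$ and $G^\ell(1-g)\leqslant\sqrt\delta$. Let $X\sim G^m$ and $Z\sim F^m$ be independent. With probability at least $1-C\delta^c$,

$$Gu-Fu\geqslant c_1\Lambda/\ell,\qquad Gu^2+Fu^2\leqslant C_1\Lambda/\ell. \tag{4}$$

After the transformation, a number of observations of order $\ell/\Lambda$ therefore suffices to tell $G$ from $F$.

## 3. Segment identification

### 3.1. Identification with a control sample

Besides $\psi$, $\varepsilon$ and $\delta$, the procedure has three inputs: an integer bound $\bar s\leqslant n$ on the segment lengths, a set $\mathcal L$ of $J$ integer trial lengths in $[\Lambda,\bar s]$, and a margin $t\in[1,\Lambda/2]$. The control sample has size $n_0=\lceil(1+\varepsilon)n\rceil+3\bar s$. Steps 1–4 are carried out for each $\ell\in\mathcal L$, with

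$$\gamma=\min\Big(\frac1{4B},\frac{c_1}{8C_1}\Big),\qquad \theta=\frac{\gamma c_1\Lambda}{4\ell},\qquad r=\Big\lfloor\frac{t\ell}{2\Lambda}\Big\rfloor .$$

*Step 1*: construct $g$ by equation (2). This uses at most $(1+\varepsilon)n+\ell$ control observations. From the rest take disjoint samples $Z_1,\ldots,Z_m$ and $Z'_1,\ldots,Z'_{2k}$.

*Step 2*: call an interval of length $m$ in $\{1,\ldots,N\}$ a *core* if its right end point is a multiple of $k$. Flag the core if $g=1$ on its first $\ell$ observations.

*Step 3*: for each flagged core compute $u$ by equation (3), with the observations in the core as $X$. If $e$ is its right end point, let $\hat s$ be the first maximizer over $0\leqslant s\leqslant\min(2k,N-e)$ of

$$S(s)=\sum_{i=1}^s\big(\log[1+\gamma\{u(Y_{e+i})-u(Z_i')\}]-\theta\big). \tag{5}$$

*Step 4*: if $\hat s\geqslant k/2$, propose $e+\hat s-r$ as a right end point. Obtain proposals for left end points by the mirror image of this rule.

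*Step 5*: pool the flagged cores of all lengths, and link any two that are at most $\bar s$ positions apart. For each connected group, report the interval from its smallest left proposal to its largest right proposal, if that interval exists.

The summands in equation (5) are of the kind used in two-sample testing by betting (Shekhar and Ramdas, 2024). On background data they drift downwards whatever $u$ may be, so a core that only partly covers a segment does no harm.

**Theorem 1.** Assume model (1), an independent control sample of size $n_0$ from $F$, and $F^n\psi\leqslant\delta$. Let the segments have lengths at most $\bar s$ and be separated by at least $4\bar s$ positions. Suppose that for each $j$ there is $\ell_j\in\mathcal L$ such that

$$\psi\text{ detects }(F,G_j)\text{ at length }\ell_j\text{ with error }\delta,\qquad |I_j|\geqslant(1+\varepsilon)\ell_j. \tag{6}$$

Then, with probability at least

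$$1-CJ\{\delta(1+N/n)+q\exp(-ct)\},$$

exactly $q$ intervals are reported, $\hat I_j\subseteq I_j$ for every $j$, and each end point of $\hat I_j$ is within $t\ell_j/\Lambda$ of the corresponding end point of $I_j$. In particular, $\max_jD(\hat I_j,I_j)\leqslant2t/\Lambda$.

To see the scale of this bound, take the symmetric shift model and put $\nu=2F(\mu)-1$, which is about $2h(0)\mu$ for small $\mu>0$. If $\ell\nu^2\geqslant2(1+\varepsilon)\log(n)$, Hoeffding's inequality shows that a scan of the signs has $\Lambda$ of order $\ell\nu^2$. Theorem 1 then gives end point errors of order $1/\nu^2$ at the threshold of Cai *et al.* (2012), with a factor $\log(q)$ for $q$ segments simultaneously. These are the analogues of the rates of Verzelen *et al.* (2023), obtained here from the detector's error probability alone.

The averages in the procedure have exponentially many terms, but they can be simulated.

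**Proposition 1.** For fixed $\varepsilon$, theorem 1 also holds for a randomized version of the procedure in which the number of evaluations of $\psi$, and of other operations, is polynomial in $n$, $N$ and $1/\delta$.

### 3.2. Identification without a control sample

When there is at most one segment, the detector can itself find a clean part of the data.

**Theorem 2.** Assume model (1) with $q\leqslant1$, $\varepsilon\leqslant1/2$, $N=\lceil(1+\varepsilon)n\rceil$, $\bar s\leqslant\varepsilon n/14$ and $F^n\psi\leqslant\delta$. There is a procedure with the same inputs, and no control sample, that has the following properties.

(a) If $q=0$, it reports nothing with probability at least $1-CJ\delta$.

(b) Let $q=1$ and $|I_1|\leqslant\bar s$. Suppose that condition (6) holds and that $\psi$ also detects $(F,G_1)$ at length $|I_1|$ with error $\delta$. Then the conclusion of theorem 1 holds with probability at least $1-CJ\exp(-ct)$.

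Taking $\mathcal L=\{\ell_n\}$, $\delta=\max\{\delta_n,\exp(-\ell_n)\}$ and $t=\sqrt\Lambda$ answers our question.

**Corollary 1.** Let $\mathcal P_n$ be any classes of pairs $(F,G)$, and let $\ell_n\to\infty$ and $\ell_n\leqslant\bar s_n=o(n)$. Suppose that some $\psi_n$ detects every pair in $\mathcal P_n$, at every length in $[\ell_n,\bar s_n]$, with error $\delta_n\to0$. Then, for each $\varepsilon\in(0,1/2]$, there is an identifier on $\lceil(1+\varepsilon)n\rceil$ observations such that, uniformly over $\mathcal P_n$,

(a) it reports nothing with probability tending to 1 if there is no segment, and

(b) $D(\hat I,I)\to0$ in probability if there is one segment $I$, with $(1+\varepsilon)\ell_n\leqslant|I|\leqslant\bar s_n$.

Conversely, any identifier with these properties is a consistent detector.

With several segments, we can use $n_0$ consecutive observations in a uniformly random position as the control sample, and treat the two remaining stretches separately. The block meets a segment with probability at most $q(n_0+\bar s)/(N-n_0)$, which is added to the failure probability in theorem 1.

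For example, let $q$ and $\bar s$ be $n^{o(1)}$, as in Cai *et al.* (2012), and let $\delta=n^{-a}$ and $N=\lfloor n^{1+b}\rfloor$ with $0<b<a$. We may then try every length in $[\Lambda,\bar s]$. Under the separation condition and condition (6), any $t$ with $\log(2q\bar s)\ll t\ll\log(n)$ identifies all the segments consistently.

## 4. Limits of the equivalence

The precision $\ell/\Lambda$ and the exponential dependence on $t$ are optimal, even for known noise.

**Theorem 3.** Let $\Lambda\leqslant\ell\leqslant\min(n,N)/4$. There is a shift of uniform noise that a test detects with error $\delta$ at every length from $\ell$ to $n$, and that has the following property. For every estimator and every $t\in[1,\Lambda/2]$, there is a single segment, with length in $[2\ell,4\ell]$, whose right end point is missed by more than $t\ell/\Lambda$ with probability at least $\tfrac12\exp(-2t-1)$.

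The next result shows that corollary 1 fails if either enlargement is omitted.

**Theorem 4.**

(a) Let $1\leqslant r<n$ be integers. There is a finite family of noise densities, each symmetric and equal to a positive constant near 0, with the following properties for the shift $\mu=1$. One test detects the shift in every member, at every length, with error $2^{-r}$. Yet, for every $\ell\leqslant n$ and every estimator based on the same $n$ observations, some member and some segment $I$ of length $\ell$ give

$$P\{D(\hat I,I)<1/4\}\leqslant2^{r+2}/\lfloor n/\ell\rfloor .$$

(b) Let $\ell\leqslant n$ be even and let $\delta>0$. There are a known $F$ and a finite family of distributions $G$, all detected by one test with error $\delta$ at every length from $\ell$ to $n$. Yet, for every $N\geqslant2\ell$ and every estimator, some $G$ and some segment $I$ of length exactly $\ell$ give $P\{D(\hat I,I)\geqslant1/8\}\geqslant1/12$.

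Part (a) satisfies the noise conditions of Cai *et al.* (2012), with densities that depend on $n$. When $2^r$ is near $\sqrt{n/\ell}$ and $\ell=o(n)$, detection succeeds and identification fails, each with probability tending to 1. Part (b) uses the generality of model (1) and is not a shift model.

It also matters that each segment is detectable alone. Take uniform noise on $[-1,1]$ and $q$ segments of length $\ell$ with shift $2/(\ell\sqrt q)$. Rejecting when some observation exceeds 1 has level 0 and power at least $1-\exp(-\sqrt q)$. However, removing any one segment changes the distribution of the data by at most $1/\sqrt q$ in total variation. Joint detection of a growing number of segments thus does not imply their identification.

## 5. Conclusion and discussion

For a single short segment in independent data, the agreement between detection and identification does not depend on Gaussian approximation. Up to a factor $1+\varepsilon$ in the two lengths, it holds for every noise distribution, signal distribution and detector. The detector's error exponent gives a bound on the end point error that is optimal in general.

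The procedure is a theoretical reduction. Its constants are large and we have not studied it numerically. We have also not determined how fast $\varepsilon$ may tend to 0, or whether the segment must be lengthened in the shift model. Finally, the proofs rearrange observations, so they do not cover serial dependence.

## Appendix A: Proofs

### A.1. Proof of lemma 1

We have $E(F^\ell A)=F^n\psi\leqslant\delta$. If $\psi$ detects $(F,G)$, we also have $E\{G^\ell(1-A)\}\leqslant\delta$. The bounds on $E(\alpha)$ and $E(\beta)$ follow from $g\leqslant2A$ and $1-g\leqslant2(1-A)$.

Condition on the observations in the remainder, and let $\bar\psi$ be $\psi$ symmetrized over the slots. Under the null hypothesis it has the orthogonal decomposition

$$\bar\psi(x_1,\ldots,x_T)=\psi_0+\sum_{s=1}^T\sum_{|S|=s}\psi_s(x_S),$$

where $\psi_s$ is symmetric and has mean 0 in each argument. With $\sigma_s^2=E(\psi_s^2)$, its variance is $\sum_s\binom Ts\sigma_s^2$.

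Denote the control blocks by $\Xi_1,\ldots,\Xi_{T'}$. Then

$$A(x)-F^\ell A=\sum_{s=1}^Tw_s\sum_{S\subseteq\{1,\ldots,T'\},\,|S|=s-1}\psi_s(x,\Xi_S),\qquad w_s=\binom{T-1}{s-1}\Big/\binom{T'}{s-1}.$$

Since $w_s\leqslant(1+\varepsilon)^{1-s}$, we have $sw_s\leqslant s/\{1+(s-1)\varepsilon\}\leqslant1/\varepsilon$. By orthogonality,

$$E\{F^\ell(A-F^\ell A)^2\}=\frac1T\sum_ssw_s\binom Ts\sigma_s^2\leqslant\frac{\operatorname{var}(\bar\psi)}{\varepsilon T}.$$

After averaging over the remainder this is at most $\delta/(\varepsilon T)$, because $0\leqslant\bar\psi\leqslant1$.

Let $\Omega=\{F^\ell A\leqslant1/4\}$. Markov's inequality gives $P(\Omega^c)\leqslant4\delta$. On $\Omega$ we have $\alpha\leqslant16F^\ell(A-F^\ell A)^2$, and the result follows from $T\geqslant n/(2\ell)$.

### A.2. Proof of lemma 2

The element $y$ is deleted with probability $1-\rho$, so $U(x\cup y)\geqslant(1-\rho)U(x)$. Hence $H(x\cup y)\leqslant H(x)/(1-\rho)$. Also

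$$e^{V(x\cup y)}=(1-\rho)e^{V(x)}+\rho E_\rho H(x^\rho\cup y).$$

Therefore

$$1-\rho\leqslant e^{\Delta(y\mid x)}\leqslant1-\rho+\frac\rho{1-\rho}\leqslant\frac1{1-\rho},$$

which is the first claim.

Let $\Pi$ be the product distribution of the set $S$ of retained indices, and put $\Pi^*(S)=\Pi(S)H(x_S)e^{-V(x)}$. This is a probability distribution. Since $1/2\leqslant H\leqslant1/\eta$, its Kullback–Leibler divergence from $\Pi$ is at most $\log(2/\eta)$. With $\Delta_i=\Delta(x_i\mid x\setminus x_i)$,

$$\Pi^*(i\notin S)=(1-\rho)e^{-\Delta_i}.$$

The divergence from a product distribution is at least the sum of the marginal divergences. Pinsker's inequality thus gives

$$2(1-\rho)^2\sum_i(1-e^{-\Delta_i})^2\leqslant\log(2/\eta).$$

The second claim follows because $|1-e^{-\Delta_i}|\geqslant e^{-B}|\Delta_i|$.

### A.3. Proof of lemma 3

We first show that, with probability at least $1-C\delta^c$,

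$$V(X)-V(Z)\geqslant\kappa\Lambda/2. \tag{7}$$

Two successive thinnings delete a binomial number of the $m$ observations, with mean $m(1-\rho^2)\leqslant\varepsilon\ell/9\leqslant k/2$. By Chernoff's bound, more than $k$ are deleted with probability at most $e^{-k/6}$. This is at most $\eta^4$ because $\ell\geqslant\Lambda$. Hence $E\{U(X^\rho)\}\leqslant\sqrt\delta+\eta^4\leqslant2\eta^4$. Except with probability $2\eta^3$ we then have $E_\rho U(X^\rho)\leqslant\eta$, and Jensen's inequality gives $V(X)\geqslant\kappa\Lambda-\log(2)$.

By convexity in $U$, we have $H\leqslant1+(1-U)/\eta$. Thus $E(e^{V(Z)})\leqslant1+\sqrt\delta/\eta\leqslant2$, and $V(Z)\leqslant\kappa\Lambda/4$ except with probability $2\eta^{1/4}$. This proves inequality (7).

Write $f_i(y)=\Delta(y\mid X_1,\ldots,X_{i-1},Z_{i+1},\ldots,Z_m)$. Telescoping gives

$$V(X)-V(Z)=\sum_{i=1}^m\{f_i(X_i)-f_i(Z_i)\}. \tag{8}$$

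We compare the first sum with $\sum_iGf_i$, conditionally on $Z$. For $0\leqslant j\leqslant\log_2(m)$, let $K_j=\{i:m2^{-j-1}<i\leqslant m2^{-j}\}$ and

$$M_j=\sum_{i\in K_j}\{f_i(X_i)-Gf_i\},\qquad Q_j=\sum_{i\in K_j}Gf_i^2,\qquad R_j=\sum_{i\in K_j}f_i(X_i)^2 .$$

Let $|\lambda|\leqslant1/(8B)$. For $|z|\leqslant1/8$ we have $\exp(z-2z^2)\leqslant1+z-z^2$. Conditioning successively on $X_1,\ldots,X_{i-1}$ therefore gives

$$E\exp(\lambda M_j+\lambda^2Q_j-2\lambda^2R_j)\leqslant1. \tag{9}$$

To control $R_j$ we condition in the opposite direction. Let $\mathcal G_i$ be generated by the multiset $\{X_1,\ldots,X_i\}$ and by $X_{i+1},\ldots,X_m$. Given $\mathcal G_i$, the variable $X_i$ is uniform on that multiset, so lemma 2 yields

$$E\{f_i(X_i)^2\mid\mathcal G_i\}\leqslant C\Lambda/i.$$

The terms with indices above $i$ are $\mathcal G_i$-measurable. Using $e^z\leqslant1+2z$ on $[0,1]$ and $\sum_{i\in K_j}1/i\leqslant2$, we obtain $E\exp(2\lambda^2R_j)\leqslant\exp(C\lambda^2\Lambda)$. With inequality (9) and the Cauchy–Schwarz inequality,

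$$E\exp\{(\lambda M_j+\lambda^2Q_j)/2\}\leqslant\exp(C_2\lambda^2\Lambda).$$

Let $\bar M_j$ and $\bar Q_j$ be the averages of $M_j$ and $Q_j$ over all orderings of both samples. We use the blocking argument of Hoeffding (1963). The pair $(M_j,Q_j)$ involves only $\lfloor m2^{-j}\rfloor$ of the $X_i$. For each pair of orderings, disjoint groups of the $X_i$ thus supply $2^j$ conditionally independent copies of it. The sum of these copies, averaged over orderings, is $2^j(\bar M_j,\bar Q_j)$. By Jensen's inequality,

$$E\exp\{2^{j-1}(\lambda\bar M_j+\lambda^2\bar Q_j)\}\leqslant\exp(2^jC_2\lambda^2\Lambda).$$

Take $\lambda=\pm\lambda_02^{-j/4}$ and put $C_3=2(C_2+1)$. By Markov's inequality,

$$|\bar M_j|\leqslant C_3\lambda_02^{-j/4}\Lambda,\qquad \bar Q_j\leqslant C_3\Lambda\qquad\text{for all }j,$$

except with probability $2\sum_j\exp(-\lambda_0^22^{j/2}\Lambda)$. Fix $\lambda_0\leqslant1/(8B)$ so that $7C_3\lambda_0\leqslant\kappa/8$. The exceptional probability is then at most $C\delta^c$. Outside the exceptional event,

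$$\Big|\operatorname{ave}\sum_if_i(X_i)-m\,Gu\Big|=\Big|\sum_j\bar M_j\Big|\leqslant\kappa\Lambda/8 .$$

On the same event, the Minkowski and Cauchy–Schwarz inequalities give

$$m\sqrt{Gu^2}\leqslant\sum_j\sqrt{|K_j|\bar Q_j}\leqslant C\sqrt{m\Lambda}.$$

Reversing the order of the indices gives the same two bounds for $Z$ and $F$. Average equation (8) over orderings and use inequality (7), to obtain $m(Gu-Fu)\geqslant\kappa\Lambda/4$. Since $\ell\leqslant m\leqslant4\ell/3$, result (4) follows.

### A.4. Proof of theorem 1

We use the following bound. If $\zeta_1,\zeta_2,\ldots$ are independent and $E(e^{\zeta_i})\leqslant e^{-\theta}$, then

$$P(\zeta_1+\ldots+\zeta_s\geqslant-\theta s/2\text{ for some }s\geqslant s_0)\leqslant\exp(-\theta s_0/2). \tag{10}$$

This is Ville's maximal inequality for the non-negative supermartingale $\exp(\zeta_1+\ldots+\zeta_s+\theta s)$. For $s_0=r+1$ and for $s_0=k/2$, the right-hand side is at most $\exp(-ct)$.

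*False flags.* Each trial length has at most $4N/(\varepsilon\ell)$ cores. By lemma 1, the probability that any core disjoint from all the segments is flagged is at most $CJ\delta(1+N/n)$.

Cores that meet the same segment are at most $\bar s$ apart. Cores that meet different segments are at least $4\bar s-8\bar s/3>\bar s$ apart. In the absence of false flags, each group in step 5 therefore belongs to one segment, and each segment has at most one group.

Fix $I_j=[a,b]$. We treat $b$, the argument for $a$ being symmetric. For the analysis, define $u$ and $\hat s$ for every core, so that no conditioning on flags is needed. Since $m+2k\leqslant2\bar s$, the search from a core that meets $I_j$ reaches no other segment.

*No proposal exceeds $b$.* Consider a core of any trial length that meets $I_j$. Given $u$, the summands $\zeta_i$ in equation (5) are independent. If $e+i>b$, then $Y_{e+i}$ and $Z_i'$ both have distribution $F$, and so $E(e^{\zeta_i}\mid u)=e^{-\theta}$. There are three cases.

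(i) If $e\geqslant b$, a proposal requires a non-negative sum of at least $k/2$ such terms.

(ii) If $b-2k<e<b$, a proposal above $b$ requires $S(\hat s)-S(b-e)$ to be a non-negative sum of at least $r+1$ such terms.

(iii) If $e\leqslant b-2k$, the proposal cannot exceed $b$.

For each trial length, at most $(m+2k)/k+1\leqslant C$ cores fall under cases (i) and (ii). By inequality (10), some proposal exceeds $b$ with probability at most $CJ\exp(-ct)$.

*Some proposal is close to $b$.* At length $\ell=\ell_j$, take the core with $k\leqslant b-e<2k$. It lies inside $I_j$ because $|I_j|\geqslant\ell+3k$. By lemma 1 it is flagged except with probability $2\delta$, and $\max(\alpha,\beta)\leqslant\sqrt\delta$ except with probability $4\sqrt\delta$. The test $g$ is independent of the core and of $Z$. Lemma 3 therefore gives result (4), with $G=G_j$, except with total probability $C\delta^c$.

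Condition on such a $u$. Since $(1+z)^{-1}\leqslant1-z+2z^2$ for $|z|\leqslant1/2$, every summand with $e+i\leqslant b$ satisfies

$$E(e^{-\zeta_i}\mid u)\leqslant e^\theta\{1-\gamma c_1\Lambda/\ell+4\gamma^2C_1\Lambda/\ell\}\leqslant e^\theta(1-2\theta)\leqslant e^{-\theta}.$$

Apply inequality (10) to the variables $-\zeta_i$, read backwards from position $b$. Except with probability $2\exp(-ct)$, we have both $e+\hat s\geqslant b-r$ and $e+\hat s>b-k/2$. The second inequality gives $\hat s\geqslant k/2$, so a proposal is made. By the first, that proposal is at least $b-2r\geqslant b-t\ell_j/\Lambda$.

Sum the failure probabilities over the $2q$ end points, using $\delta\leqslant\exp(-t)$. The reported intervals are non-empty because $t\leqslant\Lambda/2$ and $|I_j|>\ell_j$. Finally, $\hat I_j\subseteq I_j$ gives $D(\hat I_j,I_j)\leqslant1-|\hat I_j|/|I_j|\leqslant2t/\Lambda$.

### A.5. Proof of proposition 1

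Replace $A$ by its average $\hat A$ over $T$ independent random arrangements, drawn once and regarded as part of the control sample. This is unbiased for $A$, and $E\{F^\ell(\hat A-A)^2\}\leqslant\delta/T$. Lemma 1 therefore holds with 64 in place of 32, and each value of $g$ costs $T$ evaluations of $\psi$.

Next, $U$ is an average of terms in $[0,1]$, and $H$ is $\eta^{-2}$-Lipschitz in $U$. The quantity $e^V$ is an average of terms in $[1/2,1/\eta]$, and $u$ is an average of terms in $[-B,B]$. Only polynomially many values of $u$ are required. By Hoeffding's inequality, nested simulation of polynomial size gives them all to within $\theta/2$, except with probability $\delta$. Truncate these estimates to $[-B,B]$.

Each summand in equation (5) then changes by at most $2\gamma\theta\leqslant\theta/2$. The margin $\theta s/2$ in inequality (10) absorbs these changes, so Appendix A.4 still applies.

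### A.6. Proof of theorem 2

Put $d=\lfloor\varepsilon n/14\rfloor\geqslant\bar s$ and $w=N-n$. The non-empty sets $(id,(i+2)d]\cap\{1,\ldots,N\}$, $i\geqslant0$, are called regions. There are at most $C$ of them, and one contains the segment if there is a segment.

Regard the positions as lying on a circle. To each region $R$ attach two arcs of length $w$, one ending at its right end point and one starting at its left end point. Both contain $R$. Call an arc *silent* if $\psi<1/2$ on the $n$ observations outside it, taken in their original order.

Choose the first region whose two arcs are silent, and report nothing if there is none. Extend it by $\bar s$ on each side, within $\{1,\ldots,N\}$, to form $R^+$. Run the procedure of Section 3.1 on $R^+$ with $\varepsilon/2$ in place of $\varepsilon$, using the other observations as controls. There are enough of them, because

$$N-4d-3\bar s\geqslant(1+\varepsilon)n-7d\geqslant(1+\varepsilon/2)n.$$

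Suppose that $q=1$. Except with probability $C\delta$, every arc that contains $I_1$ is silent and every arc that misses $I_1$ is not. A region is then chosen, and both its arcs meet $I_1$. An interval that meets both arcs but avoids $R$ has length at least $N-2w\geqslant n/2-1>\bar s$. Hence $I_1$ meets $R$, and $I_1\subseteq R^+$.

Theorem 1 applies to each fixed region with $I_1\subseteq R^+$, and to every region if $q=0$. Since $|R^+|\leqslant n$, a union bound over the regions proves both assertions.

### A.7. Proof of theorem 3

Take uniform noise on $[-1,1]$ and define $\mu$ by $1-\mu/2=\exp(-\Lambda/\ell)$. The test $\mathbf 1\{\max_iY_i>1\}$ has level 0, and its type II error is at most $\delta$ at every length $\ell$ or more.

Let $s=\lfloor2t\ell/\Lambda\rfloor+1\leqslant\ell+1$, and compare the segments $[1,2\ell]$ and $[1,2\ell+s]$. The minimum of the two joint densities has integral $(1-\mu/2)^s\geqslant\exp(-2t-1)$. No estimate is within $t\ell/\Lambda$ of both right end points. The two failure probabilities therefore sum to at least $\exp(-2t-1)$.

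### A.8. Proof of theorem 4

*Part (a).* Let $\omega$ be uniform on $(-1/2,1/2)$, and let $v(\omega)\in\mathbb F_2^{n-r}$ consist of the first $n-r$ binary digits of $2|\omega|$. Fix $w\in\mathbb F_2^{n-r}$. Given $\omega$, let $K$ be uniform on those integers in $[-2n^2,2n^2]$ that have parity $\langle w,v(\omega)\rangle$. The noise is $K+\omega$. Its density is symmetric, and equals a positive constant near 0, where $v=0$.

Each observation reveals $\omega_i$ and the integer $K_i+\mathbf 1_I(i)$. Let $\Gamma$ be the matrix with rows $v(\omega_i)$, whose entries are independent fair bits. The vector of observed parities is

$$y=\Gamma w+\mathbf 1_I .$$

Reject if $y$ is outside the column space of $\Gamma$. This test has level 0. For non-empty $I$ it fails only if $\Gamma w'=\mathbf 1_I$ for some $w'\neq0$, which has probability at most $2^{n-r}2^{-n}=2^{-r}$.

For the lower bound, take $w$ uniform and $I$ uniform on $T=\lfloor n/\ell\rfloor$ disjoint intervals of length $\ell$. Given $\omega$, the distribution of $K+1$ is within $1/(2n^2+1)$ in total variation of the uniform distribution on the opposite parity class. Replace it by that distribution, at a total cost of at most $1/n$.

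Given $(\omega_i)$ and $y$, the data now carry no further information on $I$. Given $(\omega_i)$ and $I$, the vector $y$ is uniform on the coset of the column space that contains $\mathbf 1_I$. Thus only this coset is informative. The number of cosets is $2^r|\ker\Gamma|$, whose mean is at most $2^r(1+2^{-r})\leqslant2^{r+1}$. In the original model, any guess of $I$ is therefore correct with probability at most $2^{r+1}/T+1/n\leqslant2^{r+2}/T$.

Finally, $D(\hat I,I)<1/4$ implies $|\hat I\cap I|>|\hat I|/2$, which determines $I$ among the $T$ candidates.

*Part (b).* We use the secret sharing construction of Shamir (1979). Let $p>\ell$ be a large prime, let $F$ be uniform on $\mathbb F_p^2$, and add a point $*$ to the sample space. For a polynomial $f$ of degree at most $\ell-2$, let $G_f$ put mass $1/\ell$ on $*$ and spread the rest uniformly over the graph of $f$.

Reject if $*$ occurs or if some $\ell$ consecutive observations lie on such a graph. The type II error is 0 at every length $\ell$ or more. The level is at most $np^{\ell-1}p^{-\ell}=n/p$, which is at most $\delta$ for large $p$.

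Take $f$ uniform, and compare $I=[1,\ell]$ with $I'=I+\ell/2$. Under either hypothesis, each position in $I\cap I'$ holds the only $*$ with probability $\ell^{-1}(1-1/\ell)^{\ell-1}\geqslant1/(e\ell)$. The values of $f$ at $\ell-1$ distinct points are independent and uniform. Given such an event, the remaining observations are therefore within $\ell^2/p$ in total variation of a sample from $F$. The two mixtures thus have common mass at least $1/(2e)-2\ell^2/p$, which exceeds $1/6$ for large $p$.

The quantity $1-D$ is the cosine of the angle between indicator vectors. The angle between $I$ and $I'$ is $\pi/3$, whereas $D<1/8$ requires an angle below $\pi/6$. No estimate achieves this for both intervals, so one of the two failure probabilities is at least $1/12$.
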